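\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs A}\newcommand{\B}{\bs B}\newcommand{\D}{\bs D}
\newcommand{\E}{\bs E}\newcommand{\G}{\bs G}\renewcommand{\H}{\bs H}
\newcommand{\I}{\bs I}\newcommand{\M}{\bs M}\newcommand{\U}{\bs U}
\newcommand{\V}{\bs V}\newcommand{\X}{\bs X}\newcommand{\Z}{\bs Z}
\newcommand{\bR}{\bs R}\newcommand{\bS}{\bs S}\newcommand{\bT}{\bs T}
\newcommand{\bsig}{\bs\Sigma}\newcommand{\bPi}{\bs\Pi}
\renewcommand{\u}{\bs u}\renewcommand{\v}{\bs v}
\newcommand{\T}{\mathrm T}\newcommand{\R}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\Ex}{\mathbb E}\newcommand{\op}{\mathrm{op}}
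\newcommand{\uMv}{\mathsf{u^TMv}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\title{The Vector-Matrix-Vector Query Complexity of\\ Schatten $p$-Norms for $0<p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive queries $\u^\T\M\v$ are needed to approximate the Schatten $p$-norm of a real $n\times n$ matrix $\M$. For every fixed $0<p<1$ and every constant approximation factor greater than one, we show that the answer is $n^{2/(1+p)\pm o(1)}$. In this range Rashtchian, Woodruff, and Zhu gave a lower bound of $\Omega(\sqrt n)$. Their method yields $n^{1-o(1)}$ when combined with a recent sketching bound of Yang, but it cannot go beyond $n$. Our lower bound holds even for arbitrary linear queries with exact answers and unlimited adaptivity. We also determine the complexity for larger approximation factors $\alpha$, where $n$ is replaced by $n/\alpha^{2p/(2-p)}$. The proofs use complex analysis, moment matching, and recursive preconditioning.
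\end{abstract}

\section{Introduction}

Many algorithms for large matrices see their input only through linear measurements. Rashtchian, Woodruff, and Zhu~\cite{RWZ} proposed a simple model for such algorithms, the $\uMv$ model. An algorithm repeatedly picks two vectors $\u,\v$, possibly using earlier answers, and learns the number $\u^\T\M\v$. A basic task is to estimate the Schatten $p$-norm
\[
\|\M\|_p=\Big(\sum_i\sigma_i^p\Big)^{1/p},
\]
where the $\sigma_i$ are the singular values of $\M\in\R^{n\times n}$. For $0<p<1$ this is a quasi-norm, and $\|\M\|_p^p$ interpolates between the rank and the nuclear norm.

Theorem~3.2 of~\cite{RWZ} gives lower bounds for constant-factor approximation of Schatten norms. For $0<p<1$ the bound is $\Omega(\sqrt n)$. The proof shows that, on rotationally invariant inputs, $s$ adaptive queries can be simulated by $s^2$ non-adaptive ones, and then applies a sketching lower bound. Since $n^2$ non-adaptive queries reveal the matrix, this argument can never show that more than $n$ queries are necessary. Beyond $n$ queries, an algorithm can afford matrix-vector products, and it can run long iterative methods on smaller sketches of the input. A superlinear lower bound has to account for all such strategies.

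We prove a superlinear lower bound for every $p\in(0,1)$, and we give an algorithm with the same exponent. We review the earlier work first and then state the results.

\subsection{Related work and other queries}

\begin{itemize}
\item {\bf Linear Sketches.} Non-adaptive bounds for Schatten norms appear in~\cite{LNW,LW16}. The closest work to ours is by Yang~\cite{Yang}, who proves that $n^2/\mathrm{polylog}(n)$ non-adaptive linear queries are necessary for every fixed $p>0$ that is not an even integer. His hard inputs are rotationally invariant, so the simulation of~\cite{RWZ} gives a lower bound of $n/\mathrm{polylog}(n)$ for adaptive $\uMv$ queries. To our knowledge, this was the best available bound for $0<p<1$.

\item {\bf Adaptive Linear Queries.} Needell, Swartworth, and Woodruff~\cite{NSW} give nearly tight $\uMv$ bounds for testing positive semidefiniteness, also using the quadratic simulation. Kacham and Woodruff~\cite{KW} prove trade-offs between measurements and rounds for low-rank recovery. We place no limit on the number of rounds.

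\item {\bf Finite Fields.} Sherstov and Storozhenko~\cite{SS} show that approximating the rank over a finite field takes $\Omega(n^2)$ bilinear queries. Their argument uses communication complexity. Our queries return real numbers, and our hard inputs all have essentially full rank.

\item {\bf Matrix-Vector Queries.} Braverman, Hazan, Simchowitz, and Woodworth~\cite{BHSW} show that the least eigenvalue of a Wishart matrix is hard to estimate from matrix-vector products. We also hide information at the bottom of a Wishart spectrum. Their proof relies on the unexplored part of the matrix being Wishart again, which fails for scalar queries. For matrix-vector lower bounds on spectral sums, see~\cite{DEM}.

\item {\bf Fast Algorithms.} Musco et al.~\cite{MNSUW} reduce Schatten norm estimation to regularized linear systems. Deflating $k$ singular values and iterating on the rest takes about $k+(n/k)^{1/p}$ matrix-vector products, which amounts to about $n^{1+1/(1+p)}$ $\uMv$ queries. Derezi\'nski, Musco, and Yang~\cite{DMY} and Derezi\'nski and Sidford~\cite{DS} obtain better running times using chains of sketched preconditioners. Our algorithm adapts the alternating primal-dual recursion of~\cite{DS} to the query model.
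\end{itemize}

\subsection{Our Results}

Table~\ref{tab:results} lists the bounds. For example, estimating $\|\M\|_{1/2}$ within a constant factor takes $n^{4/3\pm o(1)}$ queries. The exponent $2/(1+p)$ tends to $2$ as $p\to0$ and to $1$ as $p\to1$. The upper and lower bounds differ by a factor $(\log n)^{O(\log\log n)}$. The lower bound allows arbitrary linear queries and the algorithm uses only $\uMv$ queries, so the two models have the same exponent.

\begin{table}[ht]
\centering
\caption{Adaptive query complexity of $\|\M\|_p$ for fixed $0<p<1$. Here $N=\max\{1,n\alpha^{-2p/(2-p)}\}$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\multicolumn{3}{l}{\bf Constant-factor approximation}\\
Earlier lower bounds, $\uMv$ & $\Omega(\sqrt n)$ & \cite{RWZ}\\
 & $n/\mathrm{polylog}(n)$ & \cite{RWZ} with \cite{Yang}\\
Lower bound, linear queries & $n^{2/(1+p)}/\mathrm{polylog}(n)$ & Theorem~\ref{thm:lower}\\
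Upper bound, $\uMv$ & $n^{2/(1+p)}(\log n)^{O(\log\log n)}$ & Theorem~\ref{thm:upper}\\
\midrule
\multicolumn{3}{l}{\bf Approximation factor $\alpha\ge2$}\\
Lower bound, linear queries & $N^{2/(1+p)}/\mathrm{polylog}(n)$ & Theorem~\ref{thm:lower}\\
Upper bound, $\uMv$ & $N^{2/(1+p)}(\log n)^{O(\log\log n)}$ & Theorem~\ref{thm:coarse}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf General Techniques.}
The main step concerns a complex $k\times k$ matrix with a Wishart spectrum and one extra singular value, slightly smaller than $1/\sqrt k$. We show that the acceptance probability of any algorithm making $k^2/\mathrm{polylog}(k)$ queries is very close to a bounded analytic function of the scale of that value (Proposition~\ref{prop:analytic}). First, using the fact that the determinant is holomorphic, we prove that the span of the queries stays far from the smallest singular pair. It follows that the matrices consistent with a transcript cross the set of singular matrices at a good angle. We then integrate over a thin tube around the crossing.

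\medskip\noindent{\bf Lower Bounds.}
An analytic function barely separates two distributions with many equal moments. Moment matching is a standard way to build hard instances~\cite{LNW,WY,Yang}. In our construction the \emph{same} Wishart spectrum hides $\Theta(n)$ small singular values, one at a time. The Wishart part contributes about $k^{1+p/2}$ to $\|\M\|_p^p$ and the hidden part about $nk^{-p/2}$. These balance at $k=n^{1/(1+p)}$, which gives the bound $k^2=n^{2/(1+p)}$.

\medskip\noindent{\bf Upper Bounds.}
Multiplying a vector by an $s\times s$ sketch of $\M$ costs only $s$ queries. A chain of preconditioners moves most iterations of a linear solver to small sketches. Only the last sketch, of side about $n^{1/(1+p)}$, is read in full.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes notation and collects standard facts. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:conclusion} lists open questions.

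\section{Preliminaries}\label{sec:prelim}

Matrices and vectors are written in bold. We write $\langle\A,\B\rangle=\tr(\A^*\B)$, and $\A^+$ is the pseudoinverse. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

A \emph{linear query} returns $\langle\A,\M\rangle$ exactly, for a matrix $\A$ of the algorithm's choice. A $\uMv$ query is the case $\A=\u\v^\T$. Algorithms are randomized, adaptive, and Borel measurable, and we count queries in the worst case. An \emph{$\alpha$-approximation} algorithm outputs a number in $[\|\M\|_p,\alpha\|\M\|_p]$ with probability at least $2/3$ on every input.

\medskip\noindent{\bf Gaussian matrices.}
The standard Gaussian on $\CC^d$ has density $\pi^{-d}e^{-\|z\|^2}$. We write $\gamma$ for this measure on $\CC^{k\times k}$. If $\G$ is an $(m+b)\times m$ standard complex Gaussian matrix, then the unordered eigenvalues of $\G^*\G$ have density
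\begin{equation}\label{eq:laguerre}
\frac1{\Lambda_{m,b}}\prod_{i<j}(x_i-x_j)^2\prod_i x_i^be^{-x_i},
\qquad \Lambda_{m,b}=\prod_{j=1}^m j!\,(b+j-1)!;
\end{equation}
see~\cite{For}. Each diagonal entry of $(\G^*\G)^{-1}$ is the reciprocal of a $\mathrm{Gamma}(b+1)$ variable, namely the squared distance from one column of $\G$ to the span of the others. A real $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$~\cite{DSz}.

\medskip\noindent{\bf Transcripts.}
Consider a deterministic algorithm making $q<k^2$ complex linear queries to $\H\in\CC^{k\times k}$. By Gram--Schmidt, we may assume that its queries $\A_1,\dots,\A_q$ are orthonormal. The transcript $z\in\CC^q$ lists the answers. It determines the span $L$ of the queries, the orthogonal projections $P$ onto $L$ and $Q$ onto $L^\perp$, and the matrix $\Z=\sum_jz_j\A_j=P\H$. The inputs with transcript $z$ form the affine space $\mathcal A_z=\Z+L^\perp$.

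If $\H\sim\gamma$, then $z$ is standard Gaussian, and given $z$ the matrix $\H-\Z$ is standard Gaussian on $L^\perp$. This familiar fact (see, e.g.,~\cite{KW}) follows by induction, since each query reveals one coordinate of the Gaussian that remains. It holds in the same way for any other variance.

\section{Lower Bounds for Approximating Schatten Norms}\label{sec:lower}

\subsection{Hiding One Singular Value}

Until Section~\ref{sec:many}, all constants are absolute, $\ell$ is a sufficiently large integer, and $k$ is an integer with $\ell^6\le k\le e^\ell$. Set
\[
q=\lfloor k^2/\ell^8\rfloor,\qquad \tau_0=\frac1{k\ell^4}.
\]
A \emph{mask} is a tuple $(\lambda_2,\dots,\lambda_k)$ drawn from~\eqref{eq:laguerre} with $m=k-1$ and $b=\ell+2$. For $\tau>0$, let $\mu_\tau$ be the distribution of
\[
\H=\U\diag(\sqrt x,\sqrt{\lambda_2},\dots,\sqrt{\lambda_k})\V^*,
\]
where $x$ is exponential with mean $\tau$, the $\lambda_j$ form a mask, $\U,\V$ are Haar unitary, and these four objects are independent. Our structural result is the following.

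\begin{proposition}\label{prop:analytic}
Fix a deterministic algorithm that makes at most $q$ adaptive complex linear queries, and let $f(\tau)$ be the probability that it accepts $\H\sim\mu_\tau$. There is a holomorphic function $g$ on the disc $\{\tau\in\CC:|\tau|<\tau_0\}$ such that $|g|\le C$ and
\[
|f(\tau)-g(\tau)|\le Ce^{-\ell}\qquad\text{for all }\tau\in[e^{-\ell}/k,\tau_0).
\]
\end{proposition}

The proof ends in Section~\ref{sec:tube}. We fix the algorithm and pad it to exactly $q$ orthonormal queries. For a matrix $\H$, let $x_1\le\dots\le x_k$ be its squared singular values, and let $\u,\v$ be unit left and right singular vectors for $x_1$.

Both $\gamma$ and $\mu_\tau$ are invariant under unitary multiplication on either side. So by~\eqref{eq:laguerre}, the part of $\mu_\tau$ on which $x<\min_j\lambda_j$ has the following density with respect to $\gamma$:
\begin{equation}\label{eq:rho}
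\rho_\tau(\H)=K\,\frac{e^{-x_1/\tau}}{\tau}\,W(\H),\qquad
W(\H)=e^{x_1}\prod_{j\ge2}\frac{x_j^{\ell+2}}{(x_j-x_1)^2},\qquad
K=\frac{\Lambda_{k,0}}{k\Lambda_{k-1,\ell+2}}.
\end{equation}
In particular, $\rho_\tau\,d\gamma\le d\mu_\tau$. We will use the following perturbation lemma several times.

\begin{lemma}\label{lem:schur}
Let $\sigma=\sqrt{x_1}$, and suppose that the other singular values of $\H$ are at least $1/(2\sqrt k)$.
\begin{enumerate}
\item[(a)] For $\|\E\|_F\le1/(4\sqrt k)$, the matrix $\H+\E$ is singular if and only if $\sigma+\u^*\E\v=\phi(\E)$, where $\phi$ is holomorphic and $|\phi(\E)|\le2\sqrt k\|\E\|_F^2$. If $\sigma=0$, the quadratic term of $\phi$ is $\u^*\E\H^+\E\v$.
\item[(b)] If $0<\sigma<1/(32\sqrt k)$, $\|\B\|_F=1$, and $|\u^*\B\v|\ge1/2$, then $\H+w\B$ is singular for some $w\in\CC$ with $|w|<4\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose bases in which $\H=\diag(\sigma,\bsig)$, and split $\E$ into the corresponding blocks. Then $\|(\bsig+\E_{22})^{-1}\|_\op\le4\sqrt k$. Taking a Schur complement gives (a) with $\phi(\E)=\E_{12}(\bsig+\E_{22})^{-1}\E_{21}$. For (b), on the circle $|w|=4\sigma$ we have
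\[
|w\,\u^*\B\v|\ge2\sigma>\sigma+32\sqrt k\sigma^2\ge|\sigma-\phi(w\B)|.
\]
Rouch\'e's theorem gives a solution inside the circle.
\end{proof}

\subsection{The Queries Miss the Smallest Singular Pair}

Let $\mathcal G_\tau$ be the set of invertible matrices $\H$ satisfying the three conditions below. Here $\Z$ and $P$ come from running the algorithm on $\H$, and $C_0$ is a large constant.
\begin{enumerate}
\item[(G1)] $x_1\le\ell\tau$ and $\sum_{j\ge2}1/x_j\le k$.
\item[(G2)] $\|\Z\|_\op\le C_0\sqrt k$.
\item[(G3)] $\|P(\u\v^*)\|_F\le1/2$.
\end{enumerate}
For $\tau<\tau_0$, condition (G1) gives $kx_1\le\ell^{-3}$ and $kx_2\ge1$, so Lemma~\ref{lem:schur} applies.

\begin{lemma}\label{lem:good}
For $\tau\in[e^{-\ell}/k,\tau_0)$, we have $\int_{\mathcal G_\tau}\rho_\tau\,d\gamma\ge1-Ce^{-\ell}$.
\end{lemma}
\begin{proof}
In this proof, the \emph{mass} of a set is its measure under $\rho_\tau\,d\gamma$.

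\smallskip\noindent\emph{Condition (G1).}
We have $\Pr[x>\ell\tau]=e^{-\ell}$. With $b=\ell+2$, the sum $\sum_j1/\lambda_j$ is the trace of an inverse Wishart matrix whose $k-1$ diagonal entries each have $b$-th moment $1/b!$. By the inequalities of Minkowski and Markov, the sum exceeds $k$ with probability at most $1/b!\le e^{-\ell}$. When neither event occurs, $x$ is the smallest value and (G1) holds. Thus (G1) has mass at least $1-2e^{-\ell}$.

\smallskip\noindent\emph{Comparison with a power of the determinant.}
Define
\[
h(\H)=\frac{\Lambda_{k,0}}{\Lambda_{k,\ell}}\,|\det\H|^{2\ell},\qquad\text{so that }\Ex_\gamma h=1.
\]
From~\eqref{eq:laguerre},
\[
\frac{\Lambda_{k,\ell}}{k\Lambda_{k-1,\ell+2}}=\frac{(k-1)!\,\ell!\,(\ell+1)!}{(k+\ell)!}\le\frac{\ell!\,(\ell+1)!}{k^{\ell+1}}.
\]
Under (G1) we have $\prod_{j\ge2}(1-x_1/x_j)^{-2}\le4$. Since $\tau\le1$ and $k\tau\ge e^{-\ell}$, it follows that
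\begin{equation}\label{eq:compare}
\rho_\tau(\H)\le\frac{4\,\ell!\,(\ell+1)!}{k\tau\,(kx_1)^\ell}\,h(\H)\le\Big(\frac{C\ell^2}{kx_1}\Big)^{\ell}h(\H)\qquad\text{under (G1).}
\end{equation}
Put $a_j=(j+\ell-1)!/(j-1)!\ge1$. We apply~\eqref{eq:compare} to one factor of $\rho_\tau^2$ and use $C\ell^2\le k$ to get
\[
\int_{\text{(G1)}}\rho_\tau^2\,d\gamma
\le\frac{\Lambda_{k,0}}{\Lambda_{k,\ell}}\,\Ex\prod_{j\ge2}\lambda_j^\ell
=\frac{\prod_{j=\ell+3}^{k+\ell+1}a_j}{\prod_{j=1}^ka_j}
\le(k+2\ell)^{\ell(\ell+1)}\le e^{4\ell^3}.
\]
By Cauchy--Schwarz, a set of $\gamma$-measure at most $e^{-6\ell^3}$ therefore meets (G1) in mass at most $e^{-\ell}$. We apply this to two sets.

\smallskip\noindent\emph{Condition (G2) and the length of $z$.}
Under $\gamma$ we have $\Z=\Ex[\H\mid z]$. Jensen's inequality and the Gaussian operator norm bound give
\[
\Ex\, e^{\sqrt k\|\Z\|_\op}\le\Ex\, e^{\sqrt k\|\H\|_\op}\le e^{Ck}.
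\]
For $C_0=C+1$, condition (G2) fails with $\gamma$-probability at most $e^{-k}\le e^{-6\ell^3}$. Next, $\|z\|^2$ is $\mathrm{Gamma}(q)$ under $\gamma$, so it exceeds $q+\sqrt{2qy}+y$ with probability at most $e^{-y}$. Set $t=1/(10\sqrt{q\ell^3})$. Since $q\ge\ell^3$, the inequality
\begin{equation}\label{eq:length}
\|z\|^2\le q+1/t
\end{equation}
also fails with $\gamma$-probability at most $e^{-6\ell^3}$.

\smallskip\noindent\emph{Condition (G3).}
Let $\G\sim\gamma$ be independent of everything else, and define
\[
\widetilde h(\H)=\Ex_{\G}\,h(\H+\sqrt t\,P\G),
\]
where $P$ is the projection produced by the run on $\H$. We show that $\widetilde h$ is small on average, but is much larger than $\rho_\tau$ when (G3) fails.

Run the algorithm on a Gaussian matrix $\H'$ with entries of variance $1-t$. Its transcript has density
\[
\omega(z)=(1-t)^{-q}\exp\big(-t\|z\|^2/(1-t)\big)
\]
with respect to the standard Gaussian on $\CC^q$. Write
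\[
\H'+\sqrt t\,\G=\big[\Z+Q(\H'+\sqrt t\,\G)\big]+\sqrt t\,P\G.
\]
Given $z$, the bracket is independent of $P\G$ and has the law of $\H\sim\gamma$ conditioned on the transcript~$z$. The left side has law $\gamma$. Taking the expectation of $h$ gives $\Ex_\gamma[\omega(z)\widetilde h(\H)]=1$. Under~\eqref{eq:length} we have $\log\omega(z)\ge-(qt^2+1)/(1-t)\ge-4$. Hence
\begin{equation}\label{eq:average}
\int_{\{\|z\|^2\le q+1/t\}}\widetilde h\,d\gamma\le e^4.
\end{equation}

Now suppose that an invertible $\H$ satisfies (G1) and violates (G3). The unit-norm matrix $\B=P(\u\v^*)/\|P(\u\v^*)\|_F$ lies in $L$ and has $\u^*\B\v>1/2$. Factor
\[
\det(\H+w\B)=\det(\H)\prod_i(1-w/w_i).
\]
By Lemma~\ref{lem:schur}(b), some root satisfies $|w_i|^2\le16x_1$.

Write $P\G=\zeta\B+\G'$, where $\zeta$ is a standard complex Gaussian and $\G'$ is independent of $\zeta$. The law of $\G'$ is invariant under multiplication by a phase, and $\det^\ell$ is a holomorphic polynomial. So averaging $\det(\H+\sqrt tP\G)^\ell$ over $\G'$ gives $\det(\H+\sqrt t\zeta\B)^\ell$. Two applications of Jensen's inequality yield
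\[
\widetilde h(\H)\ge\Ex_\zeta\, h(\H+\sqrt t\zeta\B)\ge h(\H)\exp\Big(\ell\sum_i\Ex\log|1-\sqrt t\zeta/w_i|^2\Big).
\]
Averaging over the phase of $\zeta$ shows that $\Ex\log|1-a\zeta|^2=\Ex\log\max\{1,|a\zeta|^2\}$. This is nonnegative. It is also at least $\log(|a|^2/2)$, because $\Ex\log|\zeta|^2=-0.577\ldots>-\log2$. Therefore
\[
\widetilde h(\H)\ge\Big(\frac t{32x_1}\Big)^\ell h(\H).
\]
We combine this with~\eqref{eq:compare}. The powers of $x_1$ cancel, and $kt\ge\ell^{5/2}/10$, so
\[
\rho_\tau(\H)\le\Big(\frac{C\ell^2}{kt}\Big)^\ell\,\widetilde h(\H)\le e^{-\ell}\,\widetilde h(\H).
\]
By~\eqref{eq:average}, the matrices that satisfy (G1) and~\eqref{eq:length} but violate (G3) have mass at most $e^{4-\ell}$. Adding the exceptional masses proves the lemma.
\end{proof}

\subsection{Integrating over a Tube}\label{sec:tube}

Fix a transcript $z$ satisfying (G2). For a matrix $\H_0\in\mathcal A_z$ of rank $k-1$, let $\u_0,\v_0$ be its unit left and right null vectors, and put $\theta=\|Q(\u_0\v_0^*)\|_F$. Define
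\[
\mathcal S_z=\big\{\H_0\in\mathcal A_z:\ \mathrm{rank}(\H_0)=k-1,\ \|\H_0^+\|_F<2\sqrt k,\ \theta>1/2\big\}.
\]
For $\H_0\in\mathcal S_z$, let $\X=Q(\u_0\v_0^*)/\theta$. Then
\begin{equation}\label{eq:normal}
\u_0^*\E\v_0=\theta\langle\X,\E\rangle\qquad\text{for all }\E\in L^\perp.
\end{equation}
The set $\mathcal S_z$ is relatively open among the singular matrices in $\mathcal A_z$. By Lemma~\ref{lem:schur}(a), it is a smooth complex hypersurface of $\mathcal A_z$, with normal line $\CC\X$ at $\H_0$. The phase of $\X$ will not matter.

The \emph{tube map} sends a point $\H_0$ and a normal vector $w\X$ to $\H_0+w\X$. We use the classical formula for its Jacobian~\cite{Weyl,Gray}: it equals $\prod(1-\eta)$, where $\eta$ ranges over the eigenvalues of the second fundamental form paired with the normal vector.

\begin{lemma}\label{lem:tube}
Let $0<\tau<\tau_0$, and restrict the tube map to $|w|\le r:=4\sqrt{\ell\tau}$. Then the map is injective, and its image contains $\mathcal G_\tau\cap\mathcal A_z$. Its Jacobian is $\prod_i(1-|w|^2\kappa_i^2)$, where the numbers $\kappa_i\ge0$ depend on $\H_0$ and satisfy $\sum_i\kappa_i^2\le64k$.
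\end{lemma}
\begin{proof}
Note that $r\sqrt k\le4\ell^{-3/2}$ is small.

For injectivity, suppose that $\H_0+w\X=\H_0'+w'\X'$. Let $\E=\H_0'-\H_0=w\X-w'\X'$, so $\|\E\|_F\le2r$. Lemma~\ref{lem:schur}(a) and~\eqref{eq:normal} give $|\langle\X,\E\rangle|\le4\sqrt k\|\E\|_F^2$, and the same bound holds for $\X'$. Thus $\|\E\|_F^2\le8r\sqrt k\|\E\|_F^2$, which forces $\E=0$.

Next, let $\H\in\mathcal G_\tau\cap\mathcal A_z$ and $\sigma=\sqrt{x_1}$. By (G3), $\|Q(\u\v^*)\|_F\ge\sqrt3/2$. Let $\H_0$ be a singular matrix in $\mathcal A_z$ nearest to $\H$. Lemma~\ref{lem:schur}(b), applied in the direction $Q(\u\v^*)$, gives $\|\H-\H_0\|_F\le4\sigma\le r$. Each singular value moves by at most $r$, so (G1) implies that $\H_0$ has rank $k-1$ and $\|\H_0^+\|_F<2\sqrt k$. Moreover, $\|\H\v_0\|\le r$ and $\|\H^*\u_0\|\le r$. Hence the components of $\v_0$ and $\u_0$ orthogonal to $\v$ and $\u$ have length at most $r\sqrt k$. This gives $\theta\ge\sqrt3/2-O(r\sqrt k)>1/2$, so $\H_0\in\mathcal S_z$. Since $\H_0$ is a nearest point, $\H-\H_0$ is normal to $\mathcal S_z$.

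Finally, near a point $\H_0$, write the points of $\mathcal S_z$ as $\H_0+\E+\psi(\E)\X$ with $\E$ tangent. By Lemma~\ref{lem:schur}(a), the quadratic term of the holomorphic function $\psi$ is $\theta^{-1}\u_0^*\E\H_0^+\E\v_0$. The bilinear form $(\E,\E')\mapsto\u_0^*\E\H_0^+\E'\v_0$ has Hilbert--Schmidt norm $\|\H_0^+\|_F$ on $\CC^{k\times k}$. So the Hessian of $\psi$ has Hilbert--Schmidt norm at most $2\theta^{-1}\|\H_0^+\|_F\le8\sqrt k$. By the Takagi factorization, the quadratic term is $\frac12\sum_i\kappa_ie_i^2$ in suitable orthonormal complex coordinates $e_i$, with $\sum_i\kappa_i^2\le64k$. The second fundamental form paired with $w\X$ is $\mathrm{Re}(\bar w\sum_i\kappa_ie_i^2)$. Its eigenvalues are $\pm|w|\kappa_i$, which gives the Jacobian.
\end{proof}

We now show that the integrand is analytic along each normal line, with constants independent of the dimension. To do this, we replace $\bar w$ by an independent variable $w'$.

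\begin{lemma}\label{lem:extend}
Fix $\H_0\in\mathcal S_z$, and write $\H_w=\H_0+w\X$ and $\beta=\sqrt k\max\{|w|,|w'|\}$. There are functions $\xi(w,w')$ and $\Psi(w,w')$, holomorphic for $\beta<c$, such that
\[
\xi(w,\bar w)=x_1(\H_w),\qquad
\Psi(w,\bar w)=W(\H_w)\,e^{-\|\H_w-\Z\|_F^2}\prod_i(1-|w|^2\kappa_i^2).
\]
They satisfy $\xi(w,w')=\theta^2ww'(1+O(\beta))$ and $\Psi(w,w')=\Psi(0,0)\,e^{O(\ell\beta)}$.
\end{lemma}
\begin{proof}
Choose bases, starting with $\u_0$ and $\v_0$, in which $\H_0=\diag(0,\bsig)$ with $\bsig$ positive and diagonal. Put $\D=\diag(k^{-1/2},\bsig)$ and $\bPi=\diag(0,\I)$. Then $\|\D^{-1}\|_F^2\le5k$. Define
\begin{align*}
\chi(w,w',y)&=\det(\D)^{-2}\det\big[(\H_0^*+w'\X^*)(\H_0+w\X)-y\I\big]\\
&=\det\big[(\bPi+w'\D^{-1}\X^*)(\bPi+w\X\D^{-1})-y\D^{-2}\big].
\end{align*}
We use the inequalities $\|\A\B\|_1\le\|\A\|_F\|\B\|_F$ and $|\det(\I+\A)|\le e^{\|\A\|_1}$. For $\beta\le1$ and $k|y|\le1$, the last matrix in brackets differs from $\I$ by at most $16$ in nuclear norm, so $|\chi|\le e^{16}$. Also $\chi(0,0,y)=-ky\det(\I-y\bsig^{-2})$.

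Thus, in the variables $(\sqrt kw,\sqrt kw',ky)$, the function $\chi$ is bounded by a constant on the unit polydisc, vanishes at the origin, and has derivative $-1$ there in its last variable. Cauchy's estimates bound its first and second derivatives on the polydisc of radius $1/2$. By Rouch\'e's theorem, there are constants $c,c'$ such that for $\beta<c$ it has exactly one zero $y=\xi(w,w')$ with $k|y|<c'$. This zero is simple, so it is holomorphic in $(w,w')$, and $k\xi=O(\beta)$. Integrating $\partial_y\chi$ from $\xi$ to $y$ gives
\begin{equation}\label{eq:factor}
\chi(w,w',y)=k(\xi-y)\,\chi_1(w,w',y),\qquad\chi_1=1+O(\beta+k|y|),
\end{equation}
with $\chi_1$ holomorphic.

At $y=0$, the function $\chi$ is the product of $\det(\bPi+w\X\D^{-1})$ and a similar factor in $w'$. The first factor is bounded by a constant for $\beta\le1$ and vanishes at $w=0$. Its derivative there is $\sqrt k\,\u_0^*\X\v_0=\sqrt k\,\theta$. So it equals $\sqrt k\,\theta w(1+O(\beta))$, and likewise for the other factor. Comparing with~\eqref{eq:factor} gives the estimate for $\xi$.

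When $w'=\bar w$, the zeros of $\chi$ are the squared singular values of $\H_w$. Hence $\xi=x_1$ and $\prod_{j\ge2}(x_j-y)=\det(\bsig)^2\chi_1$. Therefore $W(\H_w)$ extends to
\[
e^{\xi}\det(\bsig)^{2\ell}\,\chi_1(w,w',0)^{\ell+2}\,\chi_1(w,w',\xi)^{-2}=\det(\bsig)^{2\ell}e^{O(\ell\beta)}.
\]
The Jacobian extends to $\prod_i(1-ww'\kappa_i^2)=e^{O(\beta^2)}$. For the Gaussian factor, let $a=\langle\X,\H_0-\Z\rangle$. By~\eqref{eq:normal}, $a=-\theta^{-1}\u_0^*\Z\v_0$, so (G2) gives $|a|\le2C_0\sqrt k$. This factor extends to
\[
\exp\big(-\|\H_0-\Z\|_F^2-\bar aw-aw'-ww'\big)=e^{-\|\H_0-\Z\|_F^2}\,e^{O(\beta)}.
\]
Let $\Psi$ be the product of these three extensions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
For $\H_0\in\mathcal S_z$ and complex $s$ with $|s|^2<\tau_0$, define
\[
I_{\H_0}(s)=\int_{|\zeta|\le4\sqrt\ell}\exp\big(-\xi(s\zeta,s\bar\zeta)/s^2\big)\,\Psi(s\zeta,s\bar\zeta)\,d^2\zeta,
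\]
where $d^2\zeta$ is area measure on $\CC$. Here $\beta\le4\ell^{-3/2}$, so $\ell\beta$ is small. By Lemma~\ref{lem:extend}, the quotient $\xi/s^2=\theta^2|\zeta|^2(1+O(\beta))$ has a removable singularity at $s=0$, and its real part lies between $|\zeta|^2/8$ and $2|\zeta|^2$. So $I_{\H_0}$ is holomorphic, and
\begin{equation}\label{eq:twosided}
|I_{\H_0}(s)|\le C\Psi(0,0)\ \text{ for all }s,\qquad I_{\H_0}(s)\ge c\Psi(0,0)\ \text{ for real }s.
\end{equation}
The substitution $\zeta\mapsto-\zeta$ shows that $I_{\H_0}$ is even.

Let $\mathcal Z$ be the set of accepting transcripts that satisfy (G2), and put
\[
F(s)=K\pi^{-k^2}\int_{\mathcal Z}e^{-\|z\|^2}\int_{\mathcal S_z}I_{\H_0}(s)\,d\mathrm{vol}(\H_0)\,dz.
\]
For real $\tau\in(0,\tau_0)$, let $\mathcal T_\tau$ be the union over $z\in\mathcal Z$ of the tubes from Lemma~\ref{lem:tube}. We condition on the transcript, change variables by the tube map, and substitute $w=\sqrt\tau\zeta$ in~\eqref{eq:rho}. This gives
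\[
F(\sqrt\tau)=\int_{\mathcal T_\tau}\rho_\tau\,d\gamma\le1.
\]
By~\eqref{eq:twosided}, the integrand of $F$ at any complex $s$ is dominated by a constant times the integrand at the real point $\sqrt{\tau_0/2}$. So $F$ is holomorphic and $|F|\le C$ on $|s|^2<\tau_0$. Since $F$ is even, $F(s)=g(s^2)$ for a holomorphic function $g$ with $|g|\le C$.

Every matrix in $\mathcal T_\tau$ is accepted, and $\mathcal T_\tau$ contains every accepted matrix in $\mathcal G_\tau$. Since $\rho_\tau\,d\gamma\le d\mu_\tau$, we get
\[
0\le f(\tau)-g(\tau)\le1-\int_{\mathcal G_\tau}\rho_\tau\,d\gamma.
\]
Lemma~\ref{lem:good} completes the proof.
\end{proof}

\subsection{Hiding Many Singular Values}\label{sec:many}

We need two distributions with equal moments, one of which is almost always zero. Lagrange interpolation provides them.

\begin{lemma}\label{lem:moments}
For $0<\delta\le1/(4\ell^2)$, there are distributions $\nu_0,\nu_1$ on $[0,1]$ with equal moments of orders $1,\dots,\ell$ such that $\nu_0((0,1])\le4\delta\ell^2$ and $\nu_1(\{\delta\})\ge1/2$.
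\end{lemma}
\begin{proof}
Let $y_j=j^2/\ell^2$ for $0\le j\le\ell$, and let $b_j=\prod_{i\ne j}(\delta-y_i)/(y_j-y_i)$. Every polynomial $\varphi$ of degree at most $\ell$ satisfies $\varphi(\delta)=\sum_jb_j\varphi(y_j)$. We have $b_0>0$, and for $j\ge1$,
\[
|b_j|\le\frac{\delta\ell^2}{j^2}\prod_{1\le i\le\ell,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{\delta\ell^2}{j^2}\cdot\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le\frac{2\delta\ell^2}{j^2}.
\]
So $\sum_{j\ge1}|b_j|\le4\delta\ell^2\le1$. Let $\nu_0$ put weight $b_j$ on each $y_j$ with $b_j>0$. Let $\nu_1$ put weight $1$ on $\delta$ and weight $|b_j|$ on each $y_j$ with $b_j<0$. The two measures have equal moments of orders $0,\dots,\ell$, and their common total weight is in $[1,2]$. Divide by this weight.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $0<p\le1$. Let $\alpha\ge1$ and $N=\max\{1,n\alpha^{-2p/(2-p)}\}$. Every randomized adaptive algorithm that $\alpha$-approximates the Schatten $p$-norm of real $n\times n$ matrices makes
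\[
\Omega\big(N^{2/(1+p)}/\log^{24}n\big)
\]
linear queries, where the implied constant depends only on $p$. In particular, the bound holds for $\uMv$ queries.
\end{theorem}
\begin{proof}
At least one query is always necessary, so we may assume that $n$ is large. Set
\[
\ell=\lceil(4/p)\log n\rceil,\qquad k=\big\lfloor(N/\ell^6)^{1/(1+p)}\big\rfloor,\qquad\delta=\alpha^{-2p/(2-p)}\ell^{-6}.
\]
If $k<\ell^6$, then $N^{2/(1+p)}\le\ell^{24}$ and there is nothing to prove. Otherwise $\ell^6\le k\le e^\ell$ and $n\delta=N/\ell^6\ge1$. We show that $q=\lfloor k^2/\ell^8\rfloor$ queries do not suffice, which implies the theorem.

It is enough to consider complex matrices of order $n'=\lfloor n/2\rfloor$ and complex linear queries. Indeed, we can replace $\M$ by the real matrix
$\left[\begin{smallmatrix}\mathrm{Re}\,\M&-\mathrm{Im}\,\M\\ \mathrm{Im}\,\M&\mathrm{Re}\,\M\end{smallmatrix}\right]$,
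padded with zeros if $n$ is odd. This repeats each singular value twice. A real linear query to the new matrix is the real part of one complex linear query to $\M$.

\smallskip\noindent\emph{The two distributions.}
Let $m=n'-k+1\ge n/3$. For $b\in\{0,1\}$, draw $Y_1,\dots,Y_m$ independently from the distribution $\nu_b$ of Lemma~\ref{lem:moments}. Given these, let $X_1,\dots,X_m$ be independent exponential variables with means
\[
\tau(Y_i)=\tau_0Y_i/4+e^{-\ell}/k\in[e^{-\ell}/k,\ \tau_0/2].
\]
Draw one mask and two Haar unitary matrices of order $n'$ independently, and set
\[
\M_b=\U\diag\big(\sqrt{\lambda_2},\dots,\sqrt{\lambda_k},\sqrt{X_1},\dots,\sqrt{X_m}\big)\V^*.
\]

\smallskip\noindent\emph{They are indistinguishable.}
We change the law of the $Y_i$ from $\nu_0$ to $\nu_1$, one index at a time. At step $i$, by Haar invariance, the input has the law of $\U(\H\oplus\D)\V^*$. Here $\H\sim\mu_{\tau(Y_i)}$, the matrix $\D$ is diagonal with entries $\sqrt{X_j}$ for $j\ne i$, and $\U,\V,\D$ are independent of $(Y_i,\H)$.

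Condition on $\U,\V,\D$ and on the algorithm's random choices. Each query is now a linear query to $\H$ plus a known constant, so Proposition~\ref{prop:analytic} applies. By Cauchy's estimates, $g$ is within $C2^{-\ell}$ of its Taylor polynomial of degree $\ell$ on $|\tau|\le\tau_0/2$. This polynomial, evaluated at $\tau(Y_i)$, has the same expectation under $\nu_0$ and $\nu_1$. So each step changes the acceptance probability by $O(2^{-\ell})$. The total change is $O(n2^{-\ell})=o(1)$.

\smallskip\noindent\emph{Their norms are far apart.}
We have $\Ex\sum_j\lambda_j=(k-1)(k+\ell+1)$, so concavity gives $\Ex\sum_j\lambda_j^{p/2}\le2k^{1+p/2}$. Similarly, $\Ex[X_i^{p/2}\mid Y_i]\le\tau(Y_i)^{p/2}$. Therefore
\[
\tau_0^{-p/2}\,\Ex\|\M_0\|_p^p\le2k^{1+p}\ell^{2p}+4n\delta\ell^2+n\ell^{2p}e^{-p\ell/2}\le7n\delta\ell^2.
\]
By Markov's inequality, $\|\M_0\|_p^p\le140\,n\delta\ell^2\tau_0^{p/2}$ with probability at least $0.95$.

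For $b=1$, each $X_i$ is at least $\delta\tau_0/4$ with probability at least $1/(2e)$. With probability $1-o(1)$ this happens for at least $n/20$ indices, and then $\|\M_1\|_p^p\ge(n/40)\,\delta^{p/2}\tau_0^{p/2}$. The ratio of the two bounds is
\[
\frac{\delta^{-(1-p/2)}}{5600\,\ell^2}=\frac{\alpha^p\,\ell^{4-3p}}{5600}>\alpha^p.
\]
Thresholding an $\alpha$-approximation thus gives a test that accepts $\M_1$ with probability at least $0.6$ and $\M_0$ with probability at most $0.4$. Such a test needs more than $q$ queries.
\end{proof}

\section{Upper Bounds for Approximating Schatten Norms}\label{sec:upper}

In this section $p\in(0,1)$ is fixed, constants may depend on $p$, and all matrices are real. For $\lambda>0$, define
\[
d_\lambda(\A)=\sum_i\frac{\sigma_i(\A)^2}{\sigma_i(\A)^2+\lambda}\le\lambda^{-p/2}\|\A\|_p^p.
\]
A \emph{sketch with $s$ rows} is a matrix $\bS$ with independent $N(0,1/s)$ entries. We use two known facts.

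First, suppose that $\|\B\|_\op\le1$ and $s\ge C(\|\B\|_F^2+\log(2/\eta))$. Then $\|\B^\T\bS^\T\bS\B-\B^\T\B\|_\op\le1/2$ with probability at least $1-\eta$~\cite{CNW}. Taking $\B=\A(\A^\T\A+\lambda\I)^{-1/2}$, we see that $s\ge C(d_\lambda(\A)+\log(2/\eta))$ suffices for
\begin{equation}\label{eq:spectral}
\tfrac12(\A^\T\A+\lambda\I)\preceq\A^\T\bS^\T\bS\A+\lambda\I\preceq\tfrac32(\A^\T\A+\lambda\I).
\end{equation}

Second, $\|\cdot\|_p^p$ is subadditive~\cite{McC}. So $\|\bS\A\|_p^p\le\sum_i\sigma_i(\A)^p\|\bS\u_i\|^p$, where the $\u_i$ are the left singular vectors of $\A$. With probability at least $1-\mathrm{rank}(\A)e^{-cs}$, this gives
\begin{equation}\label{eq:growth}
\|\bS\A\|_p^p\le2\|\A\|_p^p.
\end{equation}

\subsection{Regularized Linear Systems}

The recursion below follows Derezi\'nski and Sidford~\cite{DS}. We keep the intermediate sketches implicit and choose their sizes to balance the number of queries across levels.

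\begin{lemma}\label{lem:solver}
Let $m$ be sufficiently large. Suppose that $\M$ has at most $m$ rows and columns, and that $\|\M\|_p^p\le m$. There is a random symmetric matrix $\bR$ such that $\|\bR-(\M^\T\M+\I)^{-1}\|_\op\le m^{-3}$ with probability at least $1-m^{-2}$, and any product $\bR\v$ can be computed with $m^{2/(1+p)}(\log m)^{O(\log\log m)}$ $\uMv$ queries.
\end{lemma}
\begin{proof}
Let $k=m^{1/(1+p)}$, and define
\[
r_j=k\,(m/k)^{p^{j/2}}\quad(j\ge-1),\qquad\lambda_j=(m/r_j)^{2/p}\quad(j\ge0).
\]
The $r_j$ decrease towards $k$, with $r_0=m$ and $\lambda_0=1$. Since $(m/k)^{1/p}=k$, we have
\begin{equation}\label{eq:balance}
r_{j-1}\sqrt{\lambda_{j+1}}=k^2\qquad(j\ge0).
\end{equation}
Let $J\ge1$ be the least integer with $r_{J-1}\le2k$. Then $J=O(\log\log m)$.

Put $\M_0=\M$ and $\M_{j+1}=(\bS_{j+1}\M_j)^\T$, where $\bS_j$ is an independent sketch with $\lceil C2^jr_j\rceil$ rows. By~\eqref{eq:growth} and induction, $\|\M_j\|_p^p\le2^jm$, and hence $d_{\lambda_{j+1}}(\M_j)\le2^jr_{j+1}$. So~\eqref{eq:spectral} holds with $\A=\M_j$, $\bS=\bS_{j+1}$, and $\lambda=\lambda_{j+1}$. Since $r_j\ge\sqrt m$, these events hold at all levels with probability at least $1-m^{-2}$.

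Every $\M_j$ has the form $\A\M\B$ or $\A\M^\T\B$ for known $\A,\B$, and both of its dimensions are $O(2^jr_{j-1})$. Thus a product of $\M_j$ or $\M_j^\T$ with a vector costs $O(2^jr_{j-1})$ queries, one per output entry.

Let $\B_j=\M_j^\T\M_j+\lambda_j\I$. Choose $\eta=m^{-O(1)}$ with $\eta\le m^{-3}$ and $\eta\,(1+(2^Jm)^{2/p})\le1/2$. By downward induction, we construct symmetric matrices $\bR_j$ with
\[
(1-\eta)\B_j^{-1}\preceq\bR_j\preceq(1+\eta)\B_j^{-1}.
\]
For $j=J$, we read all $O(4^Jk^2)$ entries of $\M_J$ and take $\bR_J=\B_J^{-1}$. Given $\bR_{j+1}$, let
\[
\bT=\lambda_{j+1}^{-1}\big(\I-\M_{j+1}\bR_{j+1}\M_{j+1}^\T\big).
\]
By the Woodbury identity, $\bT$ differs from $(\M_{j+1}\M_{j+1}^\T+\lambda_{j+1}\I)^{-1}$ by at most $\eta/\lambda_{j+1}$ in operator norm. By the choice of $\eta$, it lies between $1/2$ and $3/2$ times that matrix. Together with~\eqref{eq:spectral}, this gives
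\[
\frac{\lambda_j}{3\lambda_{j+1}}\B_j^{-1}\preceq\bT\preceq3\B_j^{-1}.
\]
Chebyshev approximation provides a polynomial $\varphi$ of degree $O(\sqrt{\lambda_{j+1}/\lambda_j}\,\log m)$ such that $|1-x\varphi(x)|\le\eta$ on $[\lambda_j/(3\lambda_{j+1}),3]$. Set $\bR_j=\varphi(\bT\B_j)\bT$. With $\X=\B_j^{1/2}\bT\B_j^{1/2}$ we have $\B_j^{1/2}\bR_j\B_j^{1/2}=\X\varphi(\X)$, which completes the induction. Take $\bR=\bR_0$.

One application of $\bR_0$ leads to at most $(C\log m)^{j+1}\sqrt{\lambda_{j+1}}$ applications of $\bR_{j+1}$. Each comes with $O(1)$ products by $\M_j$, $\M_{j+1}$, and their transposes. By~\eqref{eq:balance}, the total number of queries is at most
\[
O(4^Jk^2)+\sum_{j<J}(C\log m)^{j+1}\sqrt{\lambda_{j+1}}\cdot O(2^jr_{j-1})\le k^2(\log m)^{O(\log\log m)}.\qedhere
\]
\end{proof}

\subsection{Estimating the Norm}

We pass from linear systems to the norm by trace estimation, in the spirit of~\cite{MNSUW}.

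\begin{theorem}\label{thm:upper}
Fix $0<p<1$ and $\varepsilon>0$. Then $n^{2/(1+p)}(\log n)^{O(\log\log n)}$ adaptive $\uMv$ queries suffice to $(1+\varepsilon)$-approximate $\|\M\|_p$ for $\M\in\R^{n\times n}$, with probability at least $0.9$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Let $\Phi=\|\M\|_p^p$, and let $\eta>0$ be a small constant. We first show how to estimate $\Phi$ with additive error $O(\eta U)$, given a number $U\ge\Phi$. We use the identity
\[
\Phi=\frac{\sin(\pi p/2)}\pi\int_0^\infty d_\lambda(\M)\,\lambda^{p/2-1}\,d\lambda.
\]
Put $\lambda_-=(\eta U/n)^{2/p}$ and $\lambda_+=U^{2/p}/\eta^2$. Since $d_\lambda\le\min\{n,U^{2/p}/\lambda\}$, the ranges $\lambda<\lambda_-$ and $\lambda>\lambda_+$ each contribute at most $\eta U$. Changing $\lambda$ by a factor $1+\eta$ changes $d_\lambda$ by at most that factor. So it suffices to estimate $d_\lambda$ on a geometric grid of $O(\log n)$ points in $[\lambda_-,\lambda_+]$.

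The number $d_\lambda$ is the trace of the positive semidefinite matrix $\I-(\M^\T\M/\lambda+\I)^{-1}$. The average of its quadratic form over $O(\eta^{-2}\log n)$ random sign vectors has relative error at most $\eta$, with probability at least $1-n^{-2}$~\cite{AT}. Since $\|\M/\sqrt\lambda\|_p^p\le n/\eta$, Lemma~\ref{lem:solver} with $m=\lceil n/\eta\rceil$ evaluates each quadratic form with additive error at most $nm^{-3}\le\eta^3$. These errors change the integral by $O(\eta^3\lambda_+^{p/2})=O(\eta U)$, as required.

It remains to find $U$. For independent standard Gaussian vectors $\u,\v$, the variable $(\u^\T\M\v)^2$ has mean $\|\M\|_F^2$ and second moment at most $9\|\M\|_F^4$. So $O(1)$ queries give a number $F\in[\|\M\|_F,2\|\M\|_F]$ with probability at least $0.99$. If $F=0$, we output $0$. Otherwise we start with $U=nF^p\in[\Phi,2n\Phi]$.

Take $\eta$ small enough that the additive error is at most $U/8$. If the estimate is at most $U/4$, then $\Phi\le U/2$, so we halve $U$ and repeat. Otherwise $\Phi\ge U/8$, and the estimate has relative error $O(\eta)$. This happens within $O(\log n)$ repetitions, and we stop after that many in any case. For small enough $\eta$, taking the $p$-th root and rescaling gives a $(1+\varepsilon)$-approximation. In total we use $O(\log^3n)$ products from Lemma~\ref{lem:solver}.
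\end{proof}

\subsection{Larger Approximation Factors}

For large $\alpha$, we first reduce the dimension with a two-sided sketch. Embeddings of this kind for Schatten norms were studied by Li and Woodruff~\cite{LW17}. We include the short argument needed for $p<1$.

\begin{theorem}\label{thm:coarse}
Fix $0<p<1$. Let $\alpha\ge2$ and $N=\max\{1,n\alpha^{-2p/(2-p)}\}$. Then $N^{2/(1+p)}(\log n)^{O(\log\log n)}$ adaptive $\uMv$ queries suffice to $\alpha$-approximate $\|\M\|_p$ for $\M\in\R^{n\times n}$.
\end{theorem}
\begin{proof}
Assume that $n$ is large, and let $s=\lceil N\log^3n\rceil$. If $s\ge n$, we apply Theorem~\ref{thm:upper} to $\M$. Otherwise let $\M'=\bS_1\M\bS_2^\T$, where $\bS_1,\bS_2$ are independent sketches with $s$ rows. A $\uMv$ query to $\M'$ is a $\uMv$ query to $\M$. The bounds below hold with probability $1-o(1)$. By~\eqref{eq:growth}, $\|\M'\|_p^p\le4\|\M\|_p^p$.

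For the other direction, list the singular values in decreasing order. Some index $i$ has $i\,\sigma_i(\M)^p\ge\|\M\|_p^p/(1+\log n)$. Let $h=\lceil\min\{i,s\}/4\rceil$. The restriction of $\bS_1$ to the top $i$ left singular vectors of $\M$ is an $s\times i$ Gaussian matrix. Up to transposition, it has a $\max\{i,s\}\times h$ submatrix. The singular value bound in Section~\ref{sec:prelim} then gives
\[
\sigma_h(\bS_1\M)\ge\tfrac14\,\sigma_i(\M)\sqrt{\max\{1,i/s\}}.
\]
In the same way, the restriction of $\bS_2$ to the top $h$ right singular vectors of $\bS_1\M$ has least singular value at least $1/4$. So $\sigma_h(\M')\ge\sigma_h(\bS_1\M)/4$, and
\[
\|\M'\|_p^p\ge h\,\sigma_h(\M')^p\ge\frac{i\,\sigma_i(\M)^p}{64}\min\{1,s/i\}^{1-p/2}\ge\frac{(s/n)^{1-p/2}}{64(1+\log n)}\|\M\|_p^p.
\]
Since $(n/N)^{1-p/2}\le\alpha^p$, the ratio of the upper and lower bounds on $\|\M'\|_p^p$ is $O(\alpha^p/\sqrt{\log n})$. A $2$-approximation of $\|\M'\|_p$ from Theorem~\ref{thm:upper}, suitably rescaled, is therefore an $\alpha$-approximation of $\|\M\|_p$.
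\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every fixed $0<p<1$, constant-factor approximation of the Schatten $p$-norm takes $n^{2/(1+p)\pm o(1)}$ adaptive queries, both in the $\uMv$ model and with general linear queries. This exponent is strictly above $1$, the limit of the quadratic simulation, and strictly below $2$, the exponent for non-adaptive queries.

Several questions remain. Our bounds leave a factor $(\log n)^{O(\log\log n)}$ open, and we have not determined the dependence on $\varepsilon$ for $(1+\varepsilon)$-approximation. Our algorithm uses polynomially many rounds of adaptivity, and it would be useful to know how many are needed. Finally, our results concern real inputs and exact queries. We do not know whether the same lower bound holds for two-party communication, where $\M$ is the sum of two integer matrices held by different players.

\end{document}
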